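\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Hardness of approximating quantum discord}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}

Huang proved that computing the quantum discord of an $m\times n$ dimensional state to inverse polynomial precision is NP-complete, and asked whether a constant additive error can be achieved efficiently. For discord defined by von Neumann measurements, we prove that the problem remains NP-complete at some constant error. Under randomized reductions it remains NP-hard at an error proportional to $\log(mn)$, which is optimal up to a constant factor because discord never exceeds $\log(mn)$. Both results hold for separable states, and they extend to quantum deficit. For discord defined by generalized measurements and for regularized discord we assume the exponential time hypothesis. We then rule out polynomial-time algorithms with error $\log(mn)/(\log\log(mn))^C$, where $C$ is a constant.

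\end{abstract}

\section{Introduction}

A measurement on one half of a bipartite quantum state generally destroys some of the correlation between the two halves, even when the state is not entangled. Quantum discord \cite{HV01,OZ01} is the smallest possible loss (section \ref{QD} gives the definition). The original version $D_N$ of Ollivier and Zurek minimizes over von Neumann measurements, and the version $D_P$ minimizes over positive-operator valued measures (POVMs). These quantities and their relatives appear in common randomness distillation \cite{DW04}, in the localization of information \cite{HHH+05}, and in many other tasks \cite{MBC+12}. Any trial measurement bounds discord from above, and semidefinite programs bound it from below \cite{Pia16}. One would like to know how close efficiently computable bounds can come to the true value.

Huang \cite{Hua14} showed that computing $D_N$ or $D_P$ for a state of dimension $m\times n$ is NP-complete at precision $1/\mathrm{poly}(m,n)$, and that the regularized quantities are NP-hard at the same precision. He left open the case of a moderate error, such as a constant. His reduction starts from the separability problem with a gap in Frobenius norm \cite{Gha10,Gur03}. With a constant gap that problem can be solved in quasi-polynomial time \cite{BCY11}, and by a recent result of Malavolta in randomized polynomial time \cite{Mal26}, so a different starting point is needed. The closest hardness results at constant precision that we know of are due to Harrow and Montanaro \cite{HM13}. They are quasi-polynomial lower bounds, under the exponential time hypothesis (ETH), for optimization over separable states and for minimum output entropies. In those problems the state is the variable being optimized, whereas for discord it is the input.

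In this paper we show that approximating $D_N$ is NP-complete at some constant additive error, and NP-hard under randomized reductions at an error proportional to $\log(mn)$ (theorem \ref{main}). Discord lies between $0$ and $\log(mn)$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the worst-case error of every efficient algorithm is within a constant factor of the error of an algorithm that does not read the state. The hard states are separable. The reduction encodes a matching problem in the requirement that the measurement vectors form an orthonormal basis. Its main step is to exclude bases whose vectors are superpositions of polynomially many of the intended vectors (proposition \ref{random}).

This argument does not apply to POVMs, and we do not prove NP-hardness of $D_P$ at constant error. A second reduction shows that, under ETH, neither $D_P$ nor regularized discord can be approximated in polynomial time within $\log(mn)/(\log\log(mn))^C$, for some constant $C$ (theorem \ref{povm}). Under ETH, Huang's question therefore has a negative answer for every constant error and every version of discord in his theorem. We also obtain hardness of approximation for quantum deficit and geometric discord (corollaries \ref{deficit} and \ref{geometric}), whose complexity was another question in \cite{Hua14}.

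\section{NP-hardness of fitting an orthonormal basis to a frame}
\label{frames}

Logarithms are natural. We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|$ for the trace, Frobenius and operator norms. States are given as matrices with rational real and imaginary parts, and all decision problems are promise problems. Two known results are used in this section.

\begin{lemma}[gap version of three-dimensional matching \cite{Pet94}]
There is a constant $0<\gamma\le1/6$ for which the following problem is NP-hard. The input is a family $\mathcal T$ of three-element subsets (triples) of an $N$-element set, where $3$ divides $N$ and each element lies in at most three triples. One must distinguish (Y) some $N/3$ triples cover all elements from (N) no $N/3$ or fewer triples cover more than $(1-\gamma)N$ elements.
\label{3dm}
\end{lemma}

\begin{remark}
The usual form of (N) is that a matching, i.e.\ a family of disjoint triples, has at most $(1-3\gamma)N/3$ members. This implies the form above. In a list of at most $N/3$ triples, those disjoint from all their predecessors form a matching, and each of the others covers at most two new elements. The list thus covers at most $2N/3+(1-3\gamma)N/3$ elements. We assume throughout that $N$ is large.
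\end{remark}

\begin{lemma}[concentration {\cite[corollary 17]{MM13}}]
Let $V_1,\ldots,V_k$ be independent Haar-random $d\times d$ unitaries, and let the real function $f(V_1,\ldots,V_k)$ be $L$-Lipschitz for the metric $(\sum_j\|V_j-V_j'\|_2^2)^{1/2}$. Then $\Pr[f\ge\E f+t]\le\exp(-dt^2/(12L^2))$ for all $t>0$.
\label{conc}
\end{lemma}

We turn an instance of lemma \ref{3dm} into a family of unit vectors, which we call a frame. Fix an integer $K$ and work in $\C^N\otimes\C^K$, of dimension $n=NK$. For $T\in\mathcal T$, let $\iota_T$ be the natural isometry from $\C^{3K}$ onto $\mathrm{span}\{|e\rangle:e\in T\}\otimes\C^K$, and let $P_T=\iota_T\iota_T^\dag$. Choose a $3K\times3K$ unitary $V_T$ for each triple, and let $W$ be the matrix formed by placing the blocks $\iota_TV_T$ side by side. The frame consists of the columns $|f_g\rangle$, $g\in G$, of $W$. It satisfies
\begin{equation}
WW^\dag=\sum_g|f_g\rangle\langle f_g|=\sum_TP_T\le3\cdot\id,\qquad|G|\le3n.
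\label{bound}
\end{equation}
For an orthonormal basis $\{|u_i\rangle\}_{i=1}^n$ we write $w_{ig}=|\langle f_g|u_i\rangle|^2$, so that $\sum_iw_{ig}=1$ and $\sum_gw_{ig}\le3$.

In case (Y), the frame vectors belonging to an exact cover form an orthonormal basis, whatever the $V_T$ are. In case (N) we want every orthonormal basis to fit the frame poorly. We first obtain a weak form of this from mutually unbiased bases \cite{WF89}.

\begin{proposition}[explicit frames]
Let $\kappa_0=\gamma/50$. There are a constant $K$ and a polynomial-time choice of the unitaries $V_T$ such that, in case (N), every orthonormal basis satisfies
\begin{equation}
\sum_{i,g}w_{ig}^2\le(1-\kappa_0)n.
\end{equation}
\label{explicit}
\end{proposition}

\begin{proof}
Let $K>7$ be a prime such that $\tau=K^{-1/4}$ satisfies $6\tau\le\kappa_0$. A triple meets at most six others, so we can greedily assign colors $t_T\in\{0,\ldots,6\}$ that differ on intersecting triples. To $T=\{e_0,e_1,e_2\}$ we assign the orthonormal vectors
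\begin{equation}
\frac1{\sqrt{3K}}\sum_{k=0}^2\omega_3^{ak}|e_k\rangle\otimes\sum_{z\in\F_K}\omega_K^{t_Tz^2+jz}|z\rangle,\qquad a\in\F_3,\ j\in\F_K,
\end{equation}
where $\omega_3,\omega_K$ are primitive roots of unity of orders $3,K$. A sum of one or two cube roots of unity has modulus $1$ or $2$, and a quadratic Gauss sum has modulus $\sqrt K$. Thus vectors of distinct intersecting triples satisfy
\begin{equation}
1/(9K)\le|\langle f_g|f_{g'}\rangle|^2\le4/(9K),
\label{mub}
\end{equation}
and all other pairs of distinct frame vectors are orthogonal.

Fix $i$. At most $3/\tau$ indices $g$ have $w_{ig}\ge\tau$. The Gram matrix of the corresponding frame vectors has off-diagonal entries of modulus at most $\tau^2$, and hence norm at most $1+3\tau$. These $w_{ig}$ therefore sum to at most $1+3\tau$. The remaining $w_{ig}^2$ sum to at most $3\tau$, so
\begin{equation}
\sum_gw_{ig}^2\le\max_gw_{ig}+6\tau.
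\end{equation}
Let $g(i)$ attain the maximum, and write $\sum_iw_{ig(i)}=(1-\varepsilon)n$. It suffices to show that $\varepsilon\ge\gamma/25$.

Keep only the indices $i$ with $w_{ig(i)}>1/2$. There are at least $(1-2\varepsilon)n$ of them, and $i\mapsto g(i)$ is injective on them. Let $U$ and $X$ be the matrices with columns $|u_i\rangle$ and $|f_{g(i)}\rangle$ for these $i$, with phases chosen so that $\langle f_{g(i)}|u_i\rangle>0$. Then $\|X-U\|_2^2\le2\varepsilon n$, and $\|X\|\le\sqrt3$ by (\ref{bound}). Hence
\begin{equation}
\|X^\dag X-\id\|_2^2=\|X^\dag(X-U)+(X-U)^\dag U\|_2^2\le15\varepsilon n.
\label{gram}
\end{equation}
Let $x_T\in[0,1]$ be the fraction of the $3K$ vectors of $T$ that occur in $X$. Then $\sum_Tx_T\ge(1-2\varepsilon)N/3$. By (\ref{mub}) and (\ref{gram}), the sum of $x_Tx_{T'}$ over unordered pairs of distinct intersecting triples is at most $15\varepsilon N/2$. Select each $T$ independently with probability $x_T$, and discard one triple from each selected intersecting pair. This leaves a matching of expected size at least $(1-25\varepsilon)N/3$. In case (N) it follows that $25\varepsilon\ge\gamma$.
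\end{proof}

Proposition \ref{explicit} gives only a constant gap in entropy, since superposing $k$ frame vectors costs only about $\log k$. For a logarithmic gap we must control all overlaps above an inverse polynomial threshold. We use random bases, concentration and a net, as in the work on locking of classical correlation \cite{HLSW04}. The link to the matching problem is the identity (\ref{inverse}) below, combined with a rank constraint.

\begin{proposition}[random frames]
Let $\kappa=\gamma^2/1200$ and $K=N^2$, and let the $V_T$ be independent and Haar-random. In case (N), with probability $1-o(1)$, every orthonormal basis satisfies
\begin{equation}
\sum_{i,g:\ w_{ig}\ge1/N}w_{ig}\le(1-\kappa)n.
\label{heavy}
\end{equation}
\label{random}
\end{proposition}

\begin{proof}
We first show that every fixed $|G|\times n$ matrix $C$ with $\|C\|_2^2=n$ satisfies
\begin{equation}
\E\|WC\|_1\le(1-3\kappa)n.
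\label{mean}
\end{equation}
Write $W^\dag W=\id+\Gamma$. The blocks of $\Gamma$ are $\Gamma_{TT}=0$ and $\Gamma_{RT}=V_R^\dag\iota_R^\dag\iota_TV_T$ for $R\ne T$, so $\E\Gamma=0$. Let $Q=CC^\dag$ and $Y=(WQW^\dag)^{1/2}$. Then $\E\,\tr Y^2=n$ and $\tr Y=\|WC\|_1$. Define $\varepsilon$ by $\E\,\tr Y=(1-\varepsilon)n$. We have $\E\|Y-\id\|_2^2=2\varepsilon n$ and $\E\|Y+\id\|_2^2\le4n$, so the Cauchy-Schwarz inequality gives
\begin{equation}
\E\|WQW^\dag-\id\|_1\le\eta n,\qquad\eta=\sqrt{8\varepsilon}.
\end{equation}
Put $x_T=\tr Q_{TT}/(3K)\ge0$, $\bar Q=\bigoplus_Tx_T\id$ and $Z=Q-\bar Q$. Since $\E\,WQW^\dag=\sum_Tx_TP_T=W\bar QW^\dag$, convexity and the triangle inequality give
\begin{equation}
\Big\|\sum_Tx_TP_T-\id\Big\|_1\le\eta n,\qquad\E\|WZW^\dag\|_1\le2\eta n.
\label{fractional}
\end{equation}

Next we recover $Z$ from $WZW^\dag$. The $(R,R')$ block of $\Gamma Z\Gamma$ is
\begin{equation}
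\sum_{T\ne R,\ T'\ne R'}V_R^\dag\iota_R^\dag\iota_T\,\big(V_TZ_{TT'}V_{T'}^\dag\big)\,\iota_{T'}^\dag\iota_{R'}V_{R'}.
\end{equation}
A term with $T\ne T'$ contains $V_T$ but not $V_T^\dag$, so its mean is zero by phase invariance. In a term with $T=T'$, the unitary $V_T$ occurs only inside the parentheses, and averaging over it gives zero because $\tr Z_{TT}=0$. Thus $\E\,\Gamma Z\Gamma=0$, and
\begin{equation}
\E\,W^\dag(WZW^\dag)W=\E(\id+\Gamma)Z(\id+\Gamma)=Z.
\label{inverse}
\end{equation}
Together with $\|W\|^2\le3$ and (\ref{fractional}), this yields $\|Z\|_1\le6\eta n$.

The matrix $Q$ has trace $n$ and rank at most $n$. If $\Pi$ projects onto its support, then $\tr(\Pi\bar Q)\ge(1-6\eta)n$. Let $\mathcal T'$ consist of the $N/3$ triples with the largest $x_T$ (or of all triples, if there are fewer). Each triple contributes $3K$ eigenvalues to $\bar Q$, and $n=3K\cdot N/3$, so
\begin{equation}
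3K\sum_{T\in\mathcal T'}x_T\ge\tr(\Pi\bar Q)\ge(1-6\eta)n.
\end{equation}
Let $P$ project onto the span of the ranges of $P_T$, $T\in\mathcal T'$. By (N) and (\ref{fractional}),
\begin{equation}
(1-\gamma)n\ge\tr P\ge\tr\Big(P\sum_Tx_TP_T\Big)-\eta n\ge(1-7\eta)n.
\end{equation}
Therefore $\varepsilon=\eta^2/8\ge\gamma^2/392\ge3\kappa$, which proves (\ref{mean}).

We now make the bound uniform over sparse matrices. Since $\|(W-W')C\|_1\le\sqrt n\,\|W-W'\|_2$, the quantity $\|WC\|_1$ is a $\sqrt n$-Lipschitz function of the unitaries. By lemma \ref{conc},
\begin{equation}
\Pr[\|WC\|_1\ge(1-2\kappa)n]\le\exp(-\kappa^2nN^2/4).
\label{tail}
\end{equation}
Consider the matrices $C$ with $\|C\|_2^2=n$ and at most $3nN$ nonzero entries. Each is supported in one of at most $(3n^2)^{3nN}$ sets of at most $3nN$ positions. For each such set, the sphere $\|C\|_2^2=n$ has a $(\kappa\sqrt n/2)$-net of size at most $(1+4/\kappa)^{6nN}$. There are $\exp(O(nN\log N))$ net points in total, so with probability $1-o(1)$ the event in (\ref{tail}) occurs for none of them. Passing to the nearest net point changes $\|WC\|_1$ by at most $\|W\|_2\,\kappa\sqrt n/2\le\kappa n$. By homogeneity, with probability $1-o(1)$,
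\begin{equation}
\|WC\|_1\le(1-\kappa)\sqrt n\,\|C\|_2\quad\text{for all $C$ with at most $3nN$ nonzero entries.}
\label{sparse}
\end{equation}

Finally, let $U$ be the unitary with columns $|u_i\rangle$, and obtain $C$ from $W^\dag U$ by setting to zero all entries with $w_{ig}<1/N$. At most $3nN$ entries survive, and $\|C\|_2^2$ is the left-hand side of (\ref{heavy}). By (\ref{sparse}),
\begin{equation}
\|C\|_2^2=\tr(C^\dag W^\dag U)\le\|WC\|_1\le(1-\kappa)\sqrt n\,\|C\|_2,
\end{equation}
and (\ref{heavy}) follows.
\end{proof}

\section{NP-completeness of approximating von Neumann discord}
\label{QD}

Let a measurement $\{\Pi_i\}$ on $B$ give outcome $i$ with probability $p_i$ and leave $A$ in the state $\rho_A^i$. Classical correlation \cite{HV01} and quantum discord \cite{OZ01} are
\begin{equation}
J(\rho_{AB}|B)=S(\rho_A)-\min_{\{\Pi_i\}}\sum_ip_iS(\rho_A^i),\qquad D(\rho_{AB}|B)=I(\rho_{AB})-J(\rho_{AB}|B),
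\end{equation}
where $S$ is the von Neumann entropy and $I(\rho_{AB})=S(\rho_A)+S(\rho_B)-S(\rho_{AB})$. As in \cite{Hua14}, the subscripts $N$ and $P$ indicate a minimum over von Neumann measurements and over POVMs. By concavity of $S$, refining a measurement cannot increase $\sum_ip_iS(\rho_A^i)$. For $D_N$ it is therefore enough to measure in orthonormal bases of $B$.

We write $S(P\|P')$ for the relative entropy of two probability distributions. For every event $\mathcal E$, coarse-graining to two outcomes gives
\begin{equation}
S(P\|P')\ge-P(\mathcal E)\log P'(\mathcal E)-\log2.
\label{binary}
\end{equation}

\begin{theorem}[NP-completeness of approximating von Neumann discord]
Consider the problem whose input is a state $\rho_{AB}$ of dimension $m\times n$ and a number $b$, and which asks to distinguish (Y) $D_N(\rho_{AB}|B)\le b$ from (N) $D_N(\rho_{AB}|B)\ge b+\epsilon$. There are constants $\epsilon_0,\epsilon_1>0$ such that:

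(a) For $\epsilon=\epsilon_0$, the problem is NP-complete under deterministic polynomial-time reductions.

(b) For $\epsilon=\epsilon_1\log(mn)$, the problem is in NP, and is NP-hard under bounded-error randomized polynomial-time reductions.

Both statements hold even if $\rho_{AB}$ is classical on $A$ (hence separable) and $\rho_B$ is maximally mixed. The same is true of $J_N$, with the inequalities reversed.
\label{main}
\end{theorem}

\begin{proof}
A nearly optimal basis certifies (Y), so the problems are in NP. The claims for $J_N$ follow from those for $D_N$, since $I(\rho_{AB})$ can be computed efficiently.

For hardness, start from an instance of lemma \ref{3dm} and a frame as in section \ref{frames}. The system $B$ is $\C^N\otimes\C^K$. The system $A$ holds a universal hash function \cite{CW79} and a hash value of the index $g$. Hashing ensures that small overlaps $w_{ig}$ carry little information.

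Let $q$ be a prime, identify $G$ with a subset of $\F_q^r$, and let $0<\lambda\le1/3$. For $h\in\F_q^r$ and $y\in\F_q$ define
\begin{equation}
M_{h,y}=\frac{\id-\lambda WW^\dag}q+\lambda\sum_{g:\ h\cdot g=y}|f_g\rangle\langle f_g|,\qquad
\rho_{AB}=\frac1{q^rn}\sum_{h,y}|h,y\rangle\langle h,y|\otimes M_{h,y}.
\label{state}
\end{equation}
By (\ref{bound}) we have $M_{h,y}\ge0$, and $\sum_yM_{h,y}=\id$. Thus $\rho_{AB}$ is a state with $m=q^{r+1}$, it is classical on $A$, and $\rho_B=\id/n$.

Measure $B$ in a basis $\{|u_i\rangle\}$. Every outcome has probability $1/n$. Given outcome $i$, the variable $h$ is uniform, and $y$ has the conditional distribution
\begin{equation}
P_{i,h}(y)=\frac1q+\lambda\sum_gw_{ig}\Big(\delta_{h\cdot g,y}-\frac1q\Big).
\label{posterior}
\end{equation}
With $\mathsf U$ the uniform distribution on $\F_q$, it follows that
\begin{equation}
D_N(\rho_{AB}|B)=\log(mn)-S(\rho_{AB})-\Phi,\qquad\Phi=\max_{\{|u_i\rangle\}}\frac1n\sum_i\E_hS(P_{i,h}\|\mathsf U).
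\label{Phi}
\end{equation}
The first two terms can be computed efficiently, so it suffices to exhibit a gap in $\Phi$. We will use the identity
\begin{equation}
q\,\E_h\sum_y\Big(\delta_{h\cdot g,y}-\frac1q\Big)\Big(\delta_{h\cdot g',y}-\frac1q\Big)=q\Pr_h[h\cdot g=h\cdot g']-1=(q-1)\delta_{g,g'}.
\label{hash}
\end{equation}

(a) Use the frame of proposition \ref{explicit}. Take $q=2$, $r=\lceil\log_2|G|\rceil$, and a rational constant $\lambda>0$ with $9\lambda^2\le\kappa_0/2$. Then $P_{i,h}$ has probabilities $(1\pm t)/2$, where $t=\lambda\sum_g(-1)^{h\cdot g}w_{ig}$. Here $|t|\le3\lambda$ and $\E_ht^2=\lambda^2\sum_gw_{ig}^2$. Moreover,
\begin{equation}
\frac{t^2}2\le S(P_{i,h}\|\mathsf U)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}\le\frac{t^2}2(1+t^2).
\end{equation}
(Y) A basis consisting of frame vectors gives $\Phi\ge\lambda^2/2$. (N) Proposition \ref{explicit} gives
\begin{equation}
\Phi\le\frac{\lambda^2}2(1+9\lambda^2)(1-\kappa_0)\le\frac{\lambda^2}2-\frac{\lambda^2\kappa_0}4.
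\end{equation}

(b) Use the frame of proposition \ref{random}, so that $n=N^3$. Take $\lambda=1/3$, a prime $q\in[N/2,N]$, and $r=4$. For large $N$ we have $q^r\ge|G|$, and $mn\le N^8$.

(Y) Take a basis consisting of frame vectors. If $|u_i\rangle=|f_g\rangle$, then $P_{i,h}(h\cdot g)\ge1/3$. By (\ref{binary}),
\begin{equation}
\Phi\ge\tfrac13\log q-\log2.
\label{yes}
\end{equation}

(N) Fix a basis and an index $i$. Call $g$ heavy if $w_{ig}\ge1/N$, and light otherwise. Let $\theta_i=\lambda\sum_{g\text{ heavy}}w_{ig}$, and note that $\lambda\sum_{g\text{ light}}w_{ig}\le1-\theta_i$. We write $P_{i,h}=\theta_iP'+(1-\theta_i)P''$ as a mixture of two probability distributions, where
\begin{equation}
\theta_iP'(y)=\lambda\sum_{g\text{ heavy}}w_{ig}\delta_{h\cdot g,y},\qquad
P''(y)=\frac1q+\frac\lambda{1-\theta_i}\sum_{g\text{ light}}w_{ig}\Big(\delta_{h\cdot g,y}-\frac1q\Big).
\end{equation}
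(A component of weight zero is omitted.) Clearly $S(P'\|\mathsf U)\le\log q$. The inequality $\log x\le x-1$, the identity (\ref{hash}) and $q\le N$ give
\begin{equation}
\E_hS(P''\|\mathsf U)\le q\,\E_h\sum_y\Big(P''(y)-\frac1q\Big)^2=\frac{(q-1)\lambda^2}{(1-\theta_i)^2}\sum_{g\text{ light}}w_{ig}^2\le\frac\lambda{1-\theta_i}.
\end{equation}
By convexity, $\E_hS(P_{i,h}\|\mathsf U)\le\theta_i\log q+1/3$. We average over $i$ and apply proposition \ref{random}. With probability $1-o(1)$,
\begin{equation}
\Phi\le\tfrac13(1-\kappa)\log q+\tfrac13.
\label{no}
\end{equation}
The gap between (\ref{yes}) and (\ref{no}) is at least $(\kappa/24)\log(mn)-O(1)$.

It remains to account for finite precision. A Haar-random unitary can be sampled in polynomial time, with inverse polynomial accuracy and failure probability, by orthonormalizing a Gaussian matrix. In (\ref{state}) we replace the frame vectors by rational approximations, shrunk slightly so that $WW^\dag\le3\cdot\id$ still holds. The result is a rational state that is classical on $A$ and has $\rho_B=\id/n$ exactly. By Fannes' inequality, applied before and after the measurement, a sufficiently small inverse polynomial error changes $D_N$ by $o(1)$. We may therefore take $\epsilon_0=\lambda^2\kappa_0/5$, with $\lambda$ as in (a), and $\epsilon_1=\kappa/25$. The threshold $b$ is computed from (\ref{Phi}).
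\end{proof}

\begin{remark}
The order of the gap in (b) is optimal, because $0\le D_N\le I(\rho_{AB})\le\log(mn)$.
\end{remark}

\begin{remark}
The states (\ref{state}) can have $D_N-D_P=\Omega(\log(mn))$. Take as elements the six edges of a tetrahedron, and as triples the four sets of edges that meet at a vertex. Any two triples intersect, so disjoint copies of this system satisfy (N) in lemma \ref{3dm}, and (\ref{no}) applies. But each element lies in exactly two triples, so $\{|f_g\rangle\langle f_g|/2\}$ is a POVM, and it achieves the lower bound (\ref{yes}). A POVM can thus exploit a fractional cover, which is why $D_P$ needs a different reduction.
\end{remark}

\section{ETH-hardness of approximating POVM and regularized discord}

Regularized discord is $D_{N,P}^\infty(\rho_{AB}|B)=\lim_kD_{N,P}(\rho_{AB}^{\otimes k}|B^{\otimes k})/k$, and $J_{N,P}^\infty$ is defined likewise. Entanglement of formation $E_F$ is the least average entanglement entropy of a decomposition into pure states. Its regularization is the entanglement cost $E_C\le E_F$ \cite{HHT01}. Following \cite{Hua14}, we reach discord through these entanglement measures.

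\begin{lemma}
(a) \cite{Hua14,KW04} Let $\rho_{AB}$ have total dimension $d$, and let $\rho_{BC}$ be the marginal of a purification with $\dim C=d^2$. Then
\begin{equation}
D_{N,P}(\rho_{BC}|C)-E_F(\rho_{AB})=D_{N,P}^\infty(\rho_{BC}|C)-E_C(\rho_{AB})=S(\rho_{AB})-S(\rho_A).
\end{equation}

(b) \cite{CW04}, \cite[theorem 2]{LW14} Let $\mathcal M$ be a measurement implemented by local operations and one-way classical communication. Then
\begin{equation}
E_C(\rho)\ge E_{sq}(\rho)\ge\tfrac12\inf_{\sigma\text{ separable}}S(\mathcal M(\rho)\|\mathcal M(\sigma)),
\end{equation}
where $E_{sq}$ is squashed entanglement.

(c) \cite{Nie00} If $\rho,\rho'$ have total dimension $d$ and $\|\rho-\rho'\|_1\le1/d$, then $|E_F(\rho)-E_F(\rho')|=o(1)$ as $d\to\infty$.
\label{known}
\end{lemma}

ETH states that 3SAT cannot be solved in deterministic time subexponential in the number of variables, or equivalently in the number of clauses \cite{IPZ01}. Dinur's PCP theorem of quasi-linear size \cite{Din07} and the linear-size reduction to bounded occurrence \cite{PY91} give the following standard consequence.

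\begin{lemma}[gap version of 3SAT]
Assume ETH. There are positive constants $\beta,\gamma',C_0$ such that the following problem cannot be solved in time $\exp(O(N/(\log N)^{C_0}))$. The input is a formula with $N$ clauses of at most three literals, in which each variable occurs in at most $\beta$ clauses. One must distinguish (Y) the formula is satisfiable from (N) every assignment violates at least $\gamma'N$ clauses.
\label{sat}
\end{lemma}

Our reduction trades the dimension against the gap by a birthday argument, an idea taken from \cite{ABD+09,AIM14,CD10,Man17}. It must also write down the state of the honest provers without knowing a satisfying assignment. For this we use a zero-knowledge encoding, in the spirit of \cite{BG22,KPT97}, built from secret sharing with bivariate polynomials \cite{BGW88}. The soundness proof conditions on acceptance and applies the chain rule, as in parallel repetition \cite{Raz98}.

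\begin{proposition}[a local test for entanglement]
There is an algorithm that takes a formula as in lemma \ref{sat} and an integer $1\le s\le N$, and runs in time $\mathrm{poly}(d)$, where $\log d=\Theta((N/s)\log(2s))$. It either correctly reports that the formula is unsatisfiable, or outputs a state $\rho_{AB}$ of total dimension $d$ and an operator $\Lambda$ with $\tr(\Lambda\rho_{AB})\ge3/4$. Here $\Lambda$ is the accepting operator of a test made of local measurements and classical post-processing. In case (Y), $\rho_{AB}$ is separable. In case (N), $\tr(\Lambda\sigma)\le\exp(-\Omega(N/s^2))$ for every separable state $\sigma$.
\label{test}
\end{proposition}

\begin{proof}
Add fewer than $s$ unit clauses on new variables so that $N=Ls$ for an integer $L$. In case (N), every assignment still violates at least $\gamma'N/2$ clauses.

\emph{Questions and answers.} Fix a prime $p>6\beta+2$. For a clause $c$, let $P_c(\xi)$ be the product over $\F_p$ of the factors $1-\xi_v$ for its positive literals and $\xi_v$ for its negative literals. Given a satisfying assignment $\xi$, choose random polynomials over $\F_p$ as follows. For each variable $v$, independently, $F_v(y,z)$ is uniform among the polynomials of degree at most $2\beta$ in each argument with $F_v(0,0)=\xi_v$. Then, for each clause $c$, independently, $H_c(y,z)$ is uniform among the polynomials of degree at most $6\beta$ in each argument with
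\begin{equation}
yH_c(y,0)=P_c\big((F_v(y,0))_{v\in c}\big).
\label{clause}
\end{equation}
Such polynomials exist because the right-hand side vanishes at $y=0$.

A question is a pair $x=(c,i)$ with $i\in\F_p\setminus\{0\}$. An answer is a list of univariate polynomials, one of degree at most $2\beta$ for each $v\in c$ and one of degree at most $6\beta$. Alice's honest answer to $(c,i)$ lists the rows $F_v(i,\cdot)$ and $H_c(i,\cdot)$. Bob's honest answer to $(c,j)$ lists the columns $F_v(\cdot,j)$ and $H_c(\cdot,j)$.

An answer of Alice to $(c,i)$ \emph{conflicts} with an answer of Bob to $(c',j)$ if they give different values at $(i,j)$ to a common polynomial, or if $c=c'$ and Alice's answer violates (\ref{clause}) at $y=i$. Honest answers never conflict. Each question has at most $R=O(1)$ possible answers, and it can be in conflict with at most $\Delta=3\beta p$ questions of the other party.

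Suppose that both parties have answers to all questions about some set of clauses, with no conflicts. We claim that these clauses can be satisfied simultaneously. By interpolation, the rows and columns for each clause come from bivariate polynomials of the stated degrees. Two clauses containing $v$ give the same $F_v$, since the rows of one agree with the columns of the other. Equation (\ref{clause}) holds at $p-1>6\beta+1$ points, and hence also at $y=0$. One factor of $P_c$ therefore vanishes at $(F_v(0,0))_v$. Setting $\xi_v=F_v(0,0)$ whenever this value is $0$ or $1$ proves the claim.

\emph{The test.} Divide the clauses into $L$ groups of size $s$, each with $t=s(p-1)$ questions. Each party has one register per group. Its standard basis consists of a blank vector $|\bot\rangle$ and the vectors $|x,a\rangle$, where $x$ is a question of the group and $a$ is an answer to it. The total dimension $d$ thus satisfies $\log d=\Theta(L\log(2s))$.

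Let $\delta=\gamma'/128$ and $\mu=1/\lceil\sqrt{t/\delta}\,\rceil$. Let $\mathcal V$ be the subspace of a register defined by
\begin{equation}
\sum_a\langle x,a|\psi\rangle=\mu\langle\bot|\psi\rangle\quad\text{for every question $x$ of the group.}
\end{equation}
By the Cauchy-Schwarz inequality, measuring any state supported on $\mathcal V$ in the standard basis gives a distribution $\alpha$ with
\begin{equation}
\max_a\alpha(x,a)\ge\mu^2\alpha(\bot)/R^2\quad\text{for every $x$.}
\label{spread}
\end{equation}
The test first checks projectively that each register lies in its subspace $\mathcal V$, and then measures all registers in the standard basis. It accepts if all the checks succeed, no two outcomes conflict, and at most $8\delta L$ of the $2L$ outcomes are nonblank.

\emph{The state.} In case (Y), choose the random polynomials and put each register in the normalized state proportional to $|\bot\rangle+\mu\sum_x|x,a(x)\rangle$, where $a(x)$ is the honest answer. Let $\rho_{AB}$ be the average of these product states. Each register lies in $\mathcal V$ and is nonblank with probability at most $\mu^2t\le\delta$. By Markov's inequality, $\tr(\Lambda\rho_{AB})\ge3/4$.

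We show how to compute $\rho_{AB}$ without $\xi$. A matrix entry is a known rational number times the probability that the honest answers agree with its two index strings. These strings specify, for each clause $c$, a set $I_c$ of at most two rows and a set $J_c$ of at most two columns. For $F_v$ they specify the rows $I_v=\bigcup_{c\ni v}I_c$ and the columns $J_v=\bigcup_{c\ni v}J_c$, at most $2\beta$ of each. Adding a multiple of
\begin{equation}
\prod_{i\in I_v}(1-y/i)\prod_{j\in J_v}(1-z/j)
\end{equation}
to $F_v$ shifts $F_v(0,0)$ arbitrarily and fixes these rows and columns. Their joint distribution is therefore the same as for $\xi_v=0$.

Similarly, let $h(y)$ have degree at most $6\beta$ and vanish on $I_c$. Adding $h(y)\prod_{j\in J_c}(1-z/j)$ to $H_c$ shifts $H_c(y,0)$ by $h(y)$ and fixes the specified rows and columns of $H_c$. Their conditional distribution given all the $F_v$ thus depends only on the values $H_c(i,0)$, $i\in I_c$. By (\ref{clause}), these values are determined by the specified rows of the $F_v$.

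The required probability is zero if the index strings give two different values to the same row or column. Otherwise it is a product of one factor per variable and one per clause, each found by enumerating a set of constant size. We run this computation on the input formula, whether or not it is satisfiable. If the resulting rational matrix is not a state with $\tr(\Lambda\rho_{AB})\ge3/4$, we report that the formula is unsatisfiable.

\emph{Soundness.} Assume (N). It suffices to consider a product state $\sigma=\sigma_A\otimes\sigma_B$ in which every register is supported on $\mathcal V$, because projecting and renormalizing can only increase the acceptance probability. The outcome strings $Z$ of Alice and $Z'$ of Bob are then independent. Let $\pi$ be their joint distribution, let $e^{-k}>0$ be the acceptance probability, and let $\nu$ be $\pi$ conditioned on acceptance. Thus $S(\nu\|\pi)=k$. All expectations below are under $\nu$.

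Let $\alpha_l$ be the distribution of $Z_l$ given $Z_{<l}$ under $\pi$. It satisfies (\ref{spread}), since measuring other registers leaves register $l$ supported on $\mathcal V$. Let $\hat\alpha_l$ be the distribution of $Z_l$ given $(Z_{<l},Z')$ under $\nu$. Independence and the chain rule give $\sum_l\E S(\hat\alpha_l\|\alpha_l)\le k$. For any event $\mathcal E$, the variational formula for relative entropy, applied to minus the indicator of $\mathcal E$, gives
\begin{equation}
S(\hat\alpha\|\alpha)\ge-\hat\alpha(\mathcal E)-\log\big(1-(1-e^{-1})\alpha(\mathcal E)\big)\ge\alpha(\mathcal E)/2-\hat\alpha(\mathcal E).
\end{equation}
Hence, for any sets of outcomes $\mathcal E_l$ determined by $Z'$,
\begin{equation}
\E\sum_l\alpha_l(\mathcal E_l)\le2\,\E\,\#\{l:Z_l\in\mathcal E_l\}+2k.
\label{transfer}
\end{equation}
The same holds with the parties exchanged.

Call Alice's register $l$ good if $\alpha_l(\bot)\ge1/2$, and bad otherwise; likewise for Bob. Applying (\ref{transfer}) to the nonblank outcomes of each party shows that the expected total number of bad registers is at most $32\delta L+8k$. For each question $x$ in a good register of Alice, choose an answer $a(x)$ maximizing $\alpha_l(x,a)$. By (\ref{spread}),
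\begin{equation}
\alpha_l(x,a(x))\ge\zeta:=\mu^2/(2R^2)=\Omega(1/s).
\end{equation}
These chosen answers depend only on $Z$. Choose answers $a'(x')$ for Bob in the same way; they depend only on $Z'$.

Apply (\ref{transfer}) to the outcomes of Alice that conflict with some entry of $Z'$. Such outcomes never occur under $\nu$. So, in expectation, at most $2k/\zeta$ of Alice's chosen answers conflict with an entry of $Z'$. Consequently, in expectation, at most $2\Delta k/\zeta$ entries of $Z'$ conflict with a chosen answer of Alice. Now apply Bob's version of (\ref{transfer}) to the outcomes that conflict with a chosen answer of Alice. The expected number of questions $x'$ for which $a'(x')$ has such a conflict is at most
\begin{equation}
(4\Delta k/\zeta+2k)/\zeta\le6\Delta k/\zeta^2.
\end{equation}
Delete the clauses of these questions, and all clauses in a bad register of either party. The remaining clauses have complete answers without conflicts, so they can be satisfied simultaneously. At least $\gamma'N/2$ clauses must therefore have been deleted. Taking expectations,
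\begin{equation}
\gamma'N/2\le s(32\delta L+8k)+6\Delta k/\zeta^2=\gamma'N/4+O(s^2k),
\end{equation}
and so $k=\Omega(N/s^2)$.
\end{proof}

\begin{theorem}[ETH-hardness of approximating POVM and regularized discord]
Assume ETH. There is a constant $C$ such that the following holds for each of $D_P$, $J_P$, $D_{N,P}^\infty$ and $J_{N,P}^\infty$, on states of dimension $m\times n$, with $\ell=\log(mn)$.

(a) No deterministic polynomial-time algorithm has additive error at most $\ell/(\log\ell)^C$ for all large $\ell$.

(b) No deterministic algorithm running in time $\exp(O(\ell^2/(\log\ell)^C))$ has additive error bounded by a constant.
\label{povm}
\end{theorem}

\begin{proof}
Apply proposition \ref{test} to a large instance of lemma \ref{sat}, and suppose that it outputs a state $\rho_{AB}$. By approximating $\sqrt{\rho_{AB}}$, compute a rational pure state $\rho'$ on $AB$ and a third system of dimension $d^2$ such that $\|\rho'_{AB}-\rho_{AB}\|_1\le1/d$.

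(Y) Since $\rho_{AB}$ is separable, lemma \ref{known}(c) gives $E_C(\rho'_{AB})\le E_F(\rho'_{AB})\le1$.

(N) Since $\tr(\Lambda\rho'_{AB})\ge1/2$, lemma \ref{known}(b) and (\ref{binary}) give $E_F(\rho'_{AB})\ge E_C(\rho'_{AB})\ge\Omega(N/s^2)-1$.

Trace out $A$ from $\rho'$, and let the third system be the measured one. By lemma \ref{known}(a), each quantity in the theorem then equals $\pm E_F(\rho'_{AB})$ or $\pm E_C(\rho'_{AB})$ plus efficiently computable entropies. In time $\exp(O(\ell))$ we have produced an instance with
\begin{equation}
\ell=\Theta((N/s)\log(2s)),\qquad\text{gap}\ \ge\ \Omega(N/s^2)-2.
\label{tradeoff}
\end{equation}

Set $C=C_0+2$. For (a), take $s=\lceil(\log N)^{C_0+1}\rceil$. Then $\ell=O(N/(\log N)^{C_0})$, and the gap is $\Omega(\ell/(s\log s))$, which grows faster than $\ell/(\log\ell)^C$. For (b), take $s=\lfloor\varepsilon\sqrt N\rfloor$, with a constant $\varepsilon>0$ small enough that the gap exceeds twice the allowed error by at least one. Then $\ell=\Theta(\sqrt N\log N)$, and $\ell^2/(\log\ell)^C=O(N/(\log N)^{C_0})$. In either case, the supposed algorithm would contradict lemma \ref{sat}.
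\end{proof}

\begin{remark}
Suppose that the problem in lemma \ref{sat} requires time $2^{\Omega(N)}$, a form of the gap exponential time hypothesis. Taking $s$ to be a large constant in (\ref{tradeoff}) then excludes polynomial-time algorithms for every error $o(\log(mn))$.
\end{remark}

\section{Applications}

Let $\Pi_A$ and $\Pi_B$ denote complete dephasing in orthonormal bases of $A$ and $B$. The one-way and zero-way quantum deficits \cite{HHH+05} of a single copy of $\rho$ are
\begin{equation}
\min_{\Pi_B}S(\Pi_B(\rho))-S(\rho),\qquad\min_{\Pi_A,\Pi_B}S(\Pi_A\Pi_B(\rho))-S(\rho).
\end{equation}
They equal the relative entropy distances from $\rho$ to the quantum-classical and the classical-classical states, respectively \cite{MBC+12}.

\begin{corollary}[NP-completeness of approximating quantum deficit]
Theorem \ref{main}(a,b) holds with either deficit in place of $D_N$.
\label{deficit}
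\end{corollary}

\begin{proof}
The bases serve as certificates. For the states (\ref{state}), $S(\Pi_B(\rho))=\log n+\sum_ip_iS(\rho_A^i)$ and $S(\rho_B)=\log n$, so the one-way deficit equals $D_N$. Dephasing $A$ cannot decrease the entropy, and dephasing it in the basis $\{|h,y\rangle\}$ has no effect. The two deficits are therefore equal.
\end{proof}

Geometric discord \cite{DVB10,LF10} is $D_G(\rho)=\min_{\Pi_B}\|\rho-\Pi_B(\rho)\|_2^2$. It is at most $\tr\rho^2$, so relative error is the appropriate measure of precision.

\begin{corollary}[NP-hardness of approximating geometric discord]
Approximating $D_G$ within some constant factor greater than one is NP-hard, even for separable states.
\label{geometric}
\end{corollary}

\begin{proof}
We may assume $|G|\ge n$, since otherwise there are too few triples for an exact cover. For the state in the proof of theorem \ref{main}(a), orthogonality of the characters $(-1)^{h\cdot g}$ gives
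\begin{equation}
\|\rho-\Pi_B(\rho)\|_2^2=\frac{\lambda^2}{mn^2}\Big(|G|-\sum_{i,g}w_{ig}^2\Big).
\end{equation}
The minimum of the expression in parentheses is at most $|G|-n\le2n$ in case (Y). By proposition \ref{explicit}, it is at least $|G|-n+\kappa_0n$ in case (N). After rounding to sufficiently fine inverse polynomial precision, the two bounds still differ by a factor of at least $1+\kappa_0/3$.
\end{proof}

For a state that is classical on $A$, the quantity $J_N$ is the largest mutual information between the label of an ensemble and the outcome of a von Neumann measurement. Theorem \ref{main} thus applies to this restricted form of accessible information. Common randomness distillable by one-way communication equals $J_P^\infty$ \cite{DW04}, so under ETH it obeys the lower bounds of theorem \ref{povm}.

\section{Conclusion and outlook}

Discord defined by von Neumann measurements is NP-complete to approximate within a small constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates it with worst-case error $o(\log(mn))$, even for separable states. The same holds for quantum deficit. Under ETH, POVM discord and regularized discord are hard at an error smaller than the trivial one by only a power of $\log\log(mn)$.

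Several questions remain. Can the reduction in theorem \ref{main}(b) be made deterministic? An explicit frame satisfying (\ref{sparse}) would suffice. What is the largest possible constant $\epsilon_1$? Finally, is $D_P$ NP-hard to approximate within a constant, or does it admit a quasi-polynomial-time algorithm, as theorem \ref{povm}(b) still allows?

\end{document}
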